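\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{res}[theo]{Result}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Moderate and large deviations of the likelihood moment estimators for a stationary linear process with heavy-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martig and H\"usler proved that the likelihood moment estimators of the Generalized Pareto parameters, computed from $k$ excesses of a heavy-tailed linear process with geometrically bounded coefficients, are asymptotically normal. Under conditions implied by theirs, we determine how far into the tails this approximation extends on the logarithmic scale. It always holds for standardized errors of size $o(k^{1/6})$, and this exponent cannot be improved. For every causal ARMA process other than a finite moving average, the upper tail of the shape estimator ceases to be Gaussian at an explicit multiple of $k^{1/6}$, while the lower tail stays Gaussian up to $o(\sqrt k)$. For these processes, overestimation by a fixed amount has probability $\exp(-(c+o(1))\sqrt k)$ with an explicit $c$, so that no exponential inequality holds. The same is true of Hill's estimator.
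\end{abstract}

\section{Error probabilities of a Generalized Pareto fit to a linear process}

Let
\begin{equation}
X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad t\in\mathbb Z, \tag{A.1}
\end{equation}
be a stationary linear process with iid innovations. For some $\gamma>0$ and $\alpha:=1/\gamma$, suppose that
\begin{equation}
\Prob(|Z_1|>z)\ \text{is regularly varying of index }-\alpha,\qquad
\lim_{z\to\infty}\frac{\Prob(Z_1>z)}{\Prob(|Z_1|>z)}\ \text{exists}. \tag{A.2}
\end{equation}
For some $A\ge1$ and $0<\varrho<1$, the coefficients are to satisfy
\begin{equation}
|c_j|\le A\varrho^{2j}\quad(j\ge0),\qquad \max_j|c_j|=1, \tag{A.3}
\end{equation}
where the second requirement only fixes the scale of the innovations. We refer to (A.1)--(A.3) as \textbf{Assumptions 1--3}. They cover all causal ARMA processes with such innovations, and they imply $\Prob(|X_1|>x)\sim\|c\|\Prob(|Z_1|>x)$ with $\|c\|:=\sum_j|c_j|^\alpha$ (\cite{Datta}, Lemma 5.2).

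Let $k=k(n)\to\infty$ with $k=o(n)$, and let $u=u_n$ be the $(1-k/n)$-quantile of $|X_1|$. The excesses over $u$ are approximately Generalized Pareto with shape $\gamma$ and scale $\sigma_n:=\gamma u$. Denote the order statistics of $|X_1|,\dots,|X_n|$ by $|X|_{n,1}\le\dots\le|X|_{n,n}$ and put $Y_i:=|X|_{n,n-i}-|X|_{n,n-k}$. Throughout, $r<0$ is fixed. The likelihood moment estimators $(\hat\gamma,\hat\sigma)$ of Zhang \cite{Zhang} are the solution $(g,\sigma)\in(0,\infty)^2$ of
\begin{equation}
\frac1k\sum_{i=0}^{k-1}\log\Big(1+\frac{gY_i}{\sigma}\Big)=g,\qquad
\frac1k\sum_{i=0}^{k-1}\Big(1+\frac{gY_i}{\sigma}\Big)^{r/g}=\frac1{1-r}. \label{LME}
\end{equation}
If there is not exactly one solution, they may be defined arbitrarily. Martig and H\"usler proved consistency in \cite{MH1}. Under further mixing, smoothness and second-order conditions, they showed in \cite{MH2}, Theorem 7, that
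\begin{equation}
\sqrt k\,\Delta_n\overset D\to N(\boldsymbol0,V),\qquad
\Delta_n:=\Big(\hat\gamma-\gamma,\ \frac{\hat\sigma}{\sigma_n}-1\Big)^T, \label{CLT}
\end{equation}
with a matrix $V=L\Sigma L^T$ that is recalled below. In (\ref{CLT}) the dependence changes nothing but the covariance. We ask for which small error probabilities this remains true.

For independent data, fixed errors of Hill's estimator are exponentially unlikely in $k$. We refer to Cheng \cite{Cheng} for large deviations, to Boucheron and Thomas \cite{BT} for concentration inequalities, and to G\"osgens, van Parys and Zwart \cite{GPZ} for recent large and moderate deviation results. For dependent data there are many weak limit theorems, for instance \cite{RS}, \cite{Drees} and \cite{SOS}. We know of no earlier deviation principle for the likelihood moment estimators or Hill's estimator in a dependent linear process.

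Our main result, Theorem \ref{Theo:Main}, gives the logarithmic asymptotics of all moderate deviations of $\hat\gamma$ for every filter satisfying (A.3). It needs only two more conditions, namely $k\log k=o(n)$ and a bias of order $k^{-1/2}$. For a causal ARMA process that is not a finite moving average, it has the following consequence. If $v:=V_{11}$, $z_n\to\infty$ and $z_n=o(\sqrt k)$, then
\[
\log\Prob\big(\sqrt k(\hat\gamma-\gamma)>z_n\big)\sim-\frac{z_n^2}{2v}
\quad\Longleftrightarrow\quad
\limsup_{n\to\infty}\frac{z_n}{k^{1/6}}\le\frac32\left(\frac{2\kappa|r|v^2}{\gamma(1+\gamma)(1-r)}\right)^{1/3}.
\]
Here $\kappa$ is the decay rate of the coefficients, defined in (\ref{geo}); for an AR(1) process with parameter $\phi$ it equals $-\log|\phi|$. For the same processes and every $g>\gamma$, Theorem \ref{Theo:Fixed} shows that $-\log\Prob(\hat\gamma>g)$ is of exact order $\sqrt k$. These lower bounds on the error probabilities concern the estimator and not the model: capping the largest observations removes the obstruction up to a factor $\log^2k$ (Corollary \ref{Cor:Cap}).

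The cause is a single innovation. One of size $ue^{\gamma\tau}$ occurs with probability roughly $ke^{-\tau}$. It produces a run of exceedances with length of order $\tau$, and so adds a term of order $\tau^2$ to the first sum in (\ref{LME}). The same effect is known for the area under a reflected random walk \cite{Meyn,BBRZ}. The competition between Gaussian fluctuations and one Weibull-like summand goes back to Nagaev \cite{Nagaev}. For iid sums, Brosset et al.\ \cite{BKLP} give the rate at the transition, and our variational formula and the factor $3/2$ have the same form as theirs. The exponents $1/2$ and $1/6$ also arise from the upper bounds of \cite{MPR} for sums of geometrically mixing variables with exponential tails.

\section{Deviation probabilities of $(\hat\gamma,\hat\sigma)^T$}

We first split the tail array sums into two independent parts, one Gaussian and one generated by very large innovations. Then we pass to the estimators by a monotonicity argument. For large deviation principles (LDPs) we use the terminology of \cite{DZ}. Limits are taken as $n\to\infty$, inequalities are meant for large $n$, and $c,C$ denote positive constants that may change.

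Put $p:=k/n$, $\xi_t:=|X_t|/u$ and
\[
\beta_n:=\sup_{x\ge1/2}x^{\alpha/2}\big|p^{-1}\Prob(\xi_1>x)-x^{-\alpha}\big|.
\]
Regular variation and Potter's bounds give $\beta_n\to0$. \textbf{Assumptions 4 and 5} are
\begin{gather}
k\to\infty,\qquad k\log k=o(n), \tag{A.4}\\
\beta_n=O(k^{-1/2}). \tag{A.5}
\end{gather}
Both follow from Assumption 9 of \cite{MH2}, under which the tail of $|X_1|$ is second-order regularly varying with a rate function $A^*$ such that $\sqrt kA^*(u)\to0$. Indeed, the uniform inequalities in \cite{dHF}, Theorem 2.3.9, together with $\Prob(\xi_1>1)\le p\le\Prob(\xi_1\ge1)$, give $\beta_n=O(|A^*(u)|)$. Since $|A^*|$ is regularly varying, $|A^*(u)|\ge p^C$, which forces $k\le n^{1-c}$. The scale used in \cite{MH2} equals $\sigma_n(1+o(k^{-1/2}))$ by their (2.25). We need no mixing condition and no density, and ties are allowed.

We use the known joint tail behavior of a linear process (\cite{Datta}, Lemmas 5.1 and 5.2; \cite{MH2}, (2.3)): for $d\ge0$ and $x,y>0$,
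\begin{equation}
p^{-1}\Prob(\xi_0>x,\xi_d>y)\to\frac1{\|c\|}\sum_{j\ge0}\Big(\frac{|c_j|}x\wedge\frac{|c_{j+d}|}y\Big)^\alpha. \label{joint}
\end{equation}
Consider the functions
\[
f_0(x):=\one\{x>1\},\qquad f_1(x):=f_0(x)\log x,\qquad f_2(x):=f_0(x)(1-x^{r/\gamma}).
\]
Their integrals with respect to $\alpha x^{-\alpha-1}dx$ are $\mu_0=1$, $\mu_1=\gamma$ and $\mu_2=-r/(1-r)$. Let $\Gamma$ be their Gram matrix for the quadratic form
\[
Q(f):=\frac1{\|c\|}\int_0^\infty\Big(\sum_jf(|c_j|z)\Big)^2\alpha z^{-\alpha-1}dz.
\]
For $z$ slightly above $1$ only the terms with $|c_j|=1$ contribute, and $f_0,f_1,f_2$ are linearly independent there. Hence $\Gamma$ is positive definite. Its entries are the first six limits in Result 1 of \cite{MH2}. The covariance in (\ref{CLT}) is $V=L\Sigma L^T$, where $\Sigma:=B\Gamma B^T$ and
\[
B:=\begin{pmatrix}-\frac\gamma{1+\gamma}&1&0\\[1mm]-\frac r{1-r+\gamma}&0&-1\end{pmatrix},\qquad
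L:=\begin{pmatrix}-\frac{(1-r)(1+\gamma)}{\gamma r}&\frac{(1-r)^2(1-r+\gamma)}{r^2}\\[1mm]\frac{1+\gamma}{\gamma r}&-\frac{(1-r)^2(1-r+\gamma)}{r^2}\end{pmatrix}.
\]
Thus $V$ is positive definite. We write $\ell=(\ell_1,\ell_2)^T$ for the first column of $L$. Note that $\ell_1>0$.

The effect of one large innovation is described by
\[
J(x):=\#\{j:|c_j|>e^{-x}\},\qquad
\Lambda(\tau):=\sum_jf_1(|c_j|e^{\gamma\tau})=\int_0^{\gamma\tau}J(x)\,dx,\qquad H:=\Lambda^{-1},
\]
all defined on $[0,\infty)$. By (A.3), $1\le J(x)\le C(1+x)$ for $x>0$. The function $\Lambda$ is convex and superadditive, $H$ is concave with $H(0)=0$, and
\begin{equation}
c\sqrt y\le H(y)\le\alpha y\quad(y\ge1),\qquad (s\wedge1)H(y)\le H(sy)\le(s\vee1)H(y)\quad(s,y\ge0). \label{H}
\end{equation}
Moreover, $H(y)=o(y)$ as $y\to\infty$ if and only if infinitely many $c_j$ are non-zero.

\begin{definition}
A pair of positive sequences $(\ve,a)=(\ve_n,a_n)$ is \emph{admissible} if $\ve\to0$ or $\ve\equiv1$, if
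\[
a\to\infty,\qquad a=O(k\ve^2),\qquad\lambda:=\frac a{k\ve}\to0,\qquad\beta_n=o(\ve),
\]
and if the limits
\begin{equation}
q:=\lim\frac{k\ve^2}a\in(0,\infty],\qquad h(s):=\lim\frac{H(k\ve s)}a\in[0,\infty]\quad(s\ge0) \label{qh}
\end{equation}
exist.
\end{definition}

Here $\ve$ is the size of the deviation and $a$ is the speed. By Helly's theorem, (\ref{qh}) can always be arranged along a subsequence, and all arguments below remain valid along subsequences. The function $h$ is non-decreasing with $h(0)=0$. By (\ref{H}) it is either finite and continuous on $(0,\infty)$ or infinite there. We set $h=\infty$ on $(-\infty,0)$ and $\infty\cdot0=0$. If $\ve\equiv1$, then $q=\infty$.

\begin{definition}
Events $\mathcal A_n$ are \emph{negligible} if $a^{-1}\log\Prob(\mathcal A_n)\to-\infty$. We write $\Theta_n=o_e(1)$ if $\{|\Theta_n|>\eta\}$ is negligible for every $\eta>0$, and $\Theta_n=O_e(1)$ if $\limsup_n a^{-1}\log\Prob(|\Theta_n|>M)\to-\infty$ as $M\to\infty$.
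\end{definition}

These symbols obey the same rules as $o_P$ and $O_P$. Up to and including Result \ref{Res:Score}, Assumptions 1--4 are in force and $(\ve,a)$ is admissible.

We now split the process. Since $1/k\le\lambda\le C\ve$, (A.4) allows us to choose integers $T=T_n$ and $m'=m'_n$ with
\[
\log(1/\lambda)=o(T),\qquad T=o(m'),\qquad m'=o\big(p^{-1}\wedge\log^2(1/\lambda)\big).
\]
As $k/a=1/(\lambda\ve)\le C\lambda^{-2}$, for every $\eta>0$ we have
\begin{equation}
ke^{-\eta T}=o(a),\qquad e^{-\eta T}=o(\ve),\qquad\lambda m'T\to0,\qquad T=o(\log^2k). \label{scales}
\end{equation}
Put $\tau_i:=\alpha\log(|Z_i|/u)$. By Potter's bounds, for every $\eta>0$,
\begin{equation}
cp\,e^{-(1+\eta)y}\le\Prob(\tau_i>y)\le Cp\,e^{-(1-\eta)y}\qquad(y\ge0). \label{Potter}
\end{equation}
Call $i$ a \emph{giant} if $\tau_i>T$, and put $Z_i^*:=Z_i\one\{\tau_i>T\}$. Let $\tilde Z_i:=Z_i$ if $i$ is not a giant. Otherwise let $\tilde Z_i$ be an independent draw from the law of $Z_1$ given $\tau_1\le T$. Whatever the value of $Z_i^*$, this is the conditional law of $\tilde Z_i$. So $\{\tilde Z_i\}$ is iid and independent of $\{Z_i^*\}$.

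With $C_0:=(\gamma+2)/\log(1/\varrho)$ we have
\begin{equation}
\varrho^je^{\gamma\tau}\le e^{-2\tau}\qquad\text{for }j\ge C_0\tau. \label{decay}
\end{equation}
Let $m:=\lceil C_0T\rceil$ and $\delta:=e^{-T}$, and define
\[
\tilde\xi_t:=\frac1u\Big|\sum_{j<m}c_j\tilde Z_{t-j}\Big|,\qquad
\xi_t^*:=\frac1u\Big|\sum_{j\ge0}c_jZ^*_{t-j}\Big|,\qquad
R_n:=\sum_{t=1}^nf_1(\xi_t^*).
\]
The sequence $\{\tilde\xi_t\}$ is $m$-dependent and independent of $R_n$. The \emph{wake} of a giant $i$ is the interval $[i,i+C_0\tau_i)$, and a time $t$ is \emph{disturbed} if it lies in some wake. By (A.3) and (\ref{decay}), the giants whose wakes do not contain $t$ contribute at most $Ae^{-2T}/(1-\varrho)$ to $u^{-1}\sum_j|c_jZ_{t-j}|$. The same bound holds for $u^{-1}\sum_{j\ge m}|c_j\tilde Z_{t-j}|$. Since $|\tilde Z_i|\le|Z_i|\wedge ue^{\gamma T}$, it follows that
\begin{align}
|\xi_t-\tilde\xi_t|&\le\delta,&\xi_t^*&\le\delta&&\text{if $t$ is undisturbed}, \label{quiet}\\
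|\xi_t-\xi_t^*|&\le Ce^{\gamma T},&\tilde\xi_t&\le Ce^{\gamma T}&&\text{for all }t. \label{always}
\end{align}
Also, by (\ref{Potter}),
\begin{equation}
\Prob(t\text{ is disturbed})\le\sum_{j\ge0}\Prob\big(\tau_1>T\vee(j/C_0)\big)\le CpTe^{-T/2}. \label{dist}
\end{equation}
Finally, let
\[
E_n(x):=\frac1k\sum_{t=1}^n\one\{\xi_t>x\},\qquad
W_{n,i}:=\frac1k\sum_{t=1}^nf_i(\xi_t)-\mu_i,\qquad W_n:=(W_{n,0},W_{n,1},W_{n,2})^T,
\]
and define $\tilde E_n$ and $\tilde W_n$ in the same way from $\{\tilde\xi_t\}$.

\begin{lem}\label{Lem:Gauss}
The vector $\tilde W_n/\ve$ satisfies the LDP with speed $a$ and good rate function $\frac q2w^T\Gamma^{-1}w$. If $x_n\to x$ and $x_n\ge2/3$, then
\begin{equation}
\tilde E_n(x)-x^{-\alpha}=o_e(1),\qquad
\tilde E_n(x_n)-x_n^{-\alpha}=\tilde E_n(x)-x^{-\alpha}+o_e(\ve). \label{equi}
\end{equation}
\end{lem}

\begin{proof}
We begin with the means. By (\ref{quiet}) and (\ref{dist}),
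\[
\big|p^{-1}\Prob(\tilde\xi_1>x)-x^{-\alpha}\big|\le C\big(\beta_nx^{-\alpha/2}+Te^{-T/2}\big)\qquad(x\ge2/3).
\]
Integrate this against $f_1'$ and $f_2'$ over $(1,Ce^{\gamma T})$. Beyond that interval the probability vanishes, and the integrals of $x^{-\alpha}$ are $O(e^{-T})$. With (\ref{scales}) we obtain
\begin{equation}
\E\tilde W_n=o(\ve),\qquad\sup_{x\ge2/3}\big|\E\tilde E_n(x)-x^{-\alpha}\big|=o(\ve). \label{means}
\end{equation}

Now let $\phi_n$ be measurable functions that vanish on $[0,1/2]$ and satisfy $|\phi_n|\le C(1+f_1)$. Suppose that, outside a finite set, they converge locally uniformly to a function $\phi$ which is continuous there. We claim that
\begin{equation}
\log\E\exp\Big(\lambda\sum_{t=1}^n\big[\phi_n(\tilde\xi_t)-\E\phi_n(\tilde\xi_t)\big]\Big)=\frac{k\lambda^2}2\big(Q(\phi)+o(1)\big). \label{Laplace}
\end{equation}

Put $\chi_{t,j}:=A(1-\varrho)^{-1}\varrho^j|\tilde Z_{t-j}|/u$, so that $\tilde\xi_t\le\max_{j<m}\chi_{t,j}$. Potter's bounds give
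\begin{equation}
\Prob(\chi_{t,j}>x)\le Cp\,(\varrho^j/x)^{7\alpha/8}\qquad(x\ge1/2). \label{chi}
\end{equation}
With the non-decreasing function $\bar\phi(x):=x^{\alpha/4}\one\{x>1/2\}$ we have $|\phi_n(\tilde\xi_t)|\le C\sum_j\bar\phi(\chi_{t,j})$. By (\ref{chi}), the first two moments of $\bar\phi(\chi_{t,j})$ are at most $Cp\varrho^{7\alpha j/8}$. Use independence for different innovations and the Cauchy--Schwarz inequality for equal ones to get
\begin{equation}
p^{-1}\E\big|\phi_n(\tilde\xi_0)\phi_n(\tilde\xi_d)\big|\le C\varrho^{7\alpha d/16}+Cp\qquad(d\ge0). \label{cov}
\end{equation}
By (\ref{quiet}) and (\ref{dist}), relation (\ref{joint}) also holds for $\tilde\xi$. Its limit measure has no atoms in either margin on $(1/2,\infty)$, and $p^{-1}\E\phi_n(\tilde\xi_0)^4\le C$ by (\ref{chi}). Weak convergence and uniform integrability therefore give, for fixed $d$,
\[
p^{-1}\E\phi_n(\tilde\xi_0)\phi_n(\tilde\xi_d)\to\frac1{\|c\|}\sum_j\int_0^\infty\phi(|c_j|z)\phi(|c_{j+d}|z)\alpha z^{-\alpha-1}dz.
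\]
Recall that $m'p\to0$ and note that $\E\phi_n(\tilde\xi_0)=O(p)$. By (\ref{cov}), a sum of $l\le2m'$ consecutive terms $\phi_n(\tilde\xi_t)$ has variance at most $Clp$. For $l=m'$ the variance is $m'p\,(Q(\phi)+o(1))$.

Cut $\{1,\dots,n\}$ into alternating blocks of lengths $m'$ and $m$ and one remainder of length less than $m'+m$. Let $\Xi_1$ be the centered sum over the long blocks and $\Xi_2$ the centered sum over all other indices. Every centered block sum $\Xi$ satisfies $|\lambda\Xi|\le C\lambda m'T\to0$. Hence $\log\E e^{y\lambda\Xi}=\frac12y^2\lambda^2\Var(\Xi)(1+o(1))$ for fixed real $y$, uniformly over the blocks. The long blocks are independent, and so are the short ones. Since $m=o(m')$,
\[
\log\E e^{y\lambda\Xi_1}=\tfrac12y^2k\lambda^2(Q(\phi)+o(1)),\qquad\log\E e^{y\lambda\Xi_2}=o(k\lambda^2),
\]
where the remainder is separated from the short blocks by the Cauchy--Schwarz inequality. For conjugate exponents $y,y'>1$, H\"older's inequality gives
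\[
\frac{(\E e^{\lambda\Xi_1/y})^y}{(\E e^{-y'\lambda\Xi_2/y})^{y/y'}}\le\E e^{\lambda(\Xi_1+\Xi_2)}\le(\E e^{y\lambda\Xi_1})^{1/y}(\E e^{y'\lambda\Xi_2})^{1/y'}.
\]
Letting $n\to\infty$ and then $y\downarrow1$ proves (\ref{Laplace}).

We have $k\lambda^2/a\to1/q$. Apply (\ref{Laplace}) to the linear combinations of $f_0,f_1,f_2$. The G\"artner--Ellis theorem (\cite{DZ}, Theorem 2.3.6) and (\ref{means}) then give the LDP. In the same way, the multiples of $\one_{(x,\infty)}$ show that $\tilde E_n(x)-x^{-\alpha}$ is $O_e(\ve)$, and $o_e(\ve)$ if $q=\infty$. This proves the first part of (\ref{equi}). For the second, take multiples of $\one_{(x_n,\infty)}-\one_{(x,\infty)}$, for which $\phi=0$.
\end{proof}

We turn to the giants. Let $D_n$ be the number of disturbed times in $\{1,\dots,n\}$.

\begin{lem}\label{Lem:Giant}
We have $D_n=O_e(a)$, and $R_n/(k\ve)$ satisfies the LDP with speed $a$ and rate function $h$.
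\end{lem}

\begin{proof}
Call $i\le n$ \emph{active} if $\tau_i>T\vee(-i/C_0)$, and let $G_n$ be the sum of the $\tau_i$ over all active $i$. A giant whose wake meets $\{1,\dots,n\}$ is active, so $D_n\le(C_0+1)G_n$. Fix $0<\eta\le1/4$. By (\ref{Potter}), $\E(e^{(1-\eta)\tau_1}\one\{\tau_1>y\})\le Cpe^{-\eta y/2}$ for $y\ge0$. Independence and (\ref{scales}) give
\begin{equation}
\log\E e^{(1-\eta)G_n}\le Cp\sum_{i\le n}\exp\Big(-\frac\eta2\big(T\vee(-i/C_0)\big)\Big)\le Cke^{-\eta T/2}=o(a). \label{G}
\end{equation}
Thus $D_n=O_e(a)$. The same sum bounds $\sum_i\Prob(i\text{ is active})$, so $\Prob(G_n=0)=e^{-o(a)}$.

For the upper bound, put $C_\eta:=\sum_j|c_j|^\eta$. Since $T\to\infty$,
\[
\xi_t^*\le C_\eta\sup_i|c_{t-i}|^{1-\eta}e^{\gamma\tau_i}\le\sup_i\big(|c_{t-i}|e^{\gamma\tau_i/(1-2\eta)}\big)^{1-\eta},
\]
where $i$ runs over the giants $i\le t$. Hence $f_1(\xi_t^*)\le\sum_if_1(|c_{t-i}|e^{\gamma\tau_i/(1-2\eta)})$. If $t$ is outside the wake of $i$, the argument of $f_1$ is at most $Ae^{-4T}<1$ by (\ref{decay}), and the term vanishes. Summing over $t$ and using superadditivity, we find
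\[
R_n\le\sum_{i\text{ active}}\Lambda\Big(\frac{\tau_i}{1-2\eta}\Big)\le\Lambda\Big(\frac{G_n}{1-2\eta}\Big).
\]
By (\ref{G}), $\Prob(R_n\ge k\ve s)\le\exp\big(-(1-\eta)(1-2\eta)H(k\ve s)+o(a)\big)$. Since $\eta$ is arbitrary, $R_n\ge0$ and $h$ is non-decreasing on $[0,\infty)$, this is the upper bound for closed sets.

At $s=0$ the lower bound holds because $G_n=0$ implies $R_n=0$. Let $s>0$ and $y:=H(k\ve s)$. Since $k\ve\ge\sqrt k$, (\ref{H}) gives $ck^{1/4}\le y\le\alpha k\ve s$. In particular $y>T$ and $y=o(n)$. For $1\le i\le n/2$, let $\mathcal A_i$ be the event that $i$ is the only active index and $y<\tau_i\le y+\eta$. These events are disjoint. By regular variation, $\Prob(y<\tau_1\le y+\eta)\sim(1-e^{-\eta})\Prob(\tau_1>y)$. Hence, by (\ref{Potter}),
\[
\Prob\Big(\bigcup_i\mathcal A_i\Big)\ge\lfloor n/2\rfloor\Prob(y<\tau_1\le y+\eta)\Prob(G_n=0)\ge e^{-(1+\eta)y-o(a)}.
\]
On $\mathcal A_i$ the wake of $i$ lies in $[1,n]$. Inside it, $\xi_t^*$ differs from $|c_{t-i}|e^{\gamma\tau_i}$ by at most $\delta$. Outside it, the terms of both $R_n$ and $\Lambda(\tau_i)$ vanish. So $|R_n-\Lambda(\tau_i)|\le C\delta y$. Moreover $0\le\Lambda(\tau_i)-\Lambda(y)\le C\eta y$ with $C$ independent of $\eta$, because $J(x)\le C(1+x)$. Therefore $|R_n/(k\ve)-s|\le Cs(\eta+\delta)$ on $\mathcal A_i$. Letting $\eta\downarrow0$ gives the lower bound for every neighborhood of $s$.
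\end{proof}

The two parts can now be put together. We also need the random threshold $U_n:=|X|_{n,n-k}/u$.

\begin{res}\label{Res:Split}
We have
\begin{gather}
W_n=\tilde W_n+(0,R_n/k,0)^T+o_e(\ve), \label{split}\\
\zeta_n:=\sup_{x\ge3/4}|E_n(x)-x^{-\alpha}|=o_e(1),\qquad U_n=1+o_e(1). \label{unif}
\end{gather}
If $\ve\to0$, then also
\begin{equation}
U_n-1=\gamma W_{n,0}+o_e(\ve). \label{Bahadur}
\end{equation}
\end{res}

\begin{proof}
By Lemma \ref{Lem:Giant} and (\ref{scales}), $TD_n/k=O_e(T\lambda\ve)=o_e(\ve)$. By (\ref{quiet}),
\[
\tilde E_n(x+\delta)-D_n/k\le E_n(x)\le\tilde E_n(x-\delta)+D_n/k.
\]
Since $\delta=o(\ve)$, (\ref{equi}) shows that for $x_n\to x\ge3/4$,
\begin{equation}
E_n(x_n)-x_n^{-\alpha}=\tilde E_n(x)-x^{-\alpha}+o_e(\ve). \label{local}
\end{equation}
The case $x_n=1$ is the coordinate of (\ref{split}) that belongs to $f_0$.

The functions $f_1$ and $f_2$ are Lipschitz and vanish on $[0,1]$. Consider
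\[
|f_1(\xi_t)-f_1(\tilde\xi_t)-f_1(\xi_t^*)|+|f_2(\xi_t)-f_2(\tilde\xi_t)|.
\]
At undisturbed times this is at most $C\delta\one\{\tilde\xi_t>2/3\}$ by (\ref{quiet}). At all times it is at most $CT$, by (\ref{always}) and $|f_1(x)-f_1(y)|\le\log(1+|x-y|)$. The error in the other two coordinates of (\ref{split}) is therefore at most $C\delta\tilde E_n(2/3)+CTD_n/k=o_e(\ve)$.

By (\ref{equi}) and (\ref{local}), $E_n(x)=x^{-\alpha}+o_e(1)$ for each $x\ge3/4$. Monotonicity and a finite grid make this uniform. Since $U_n\le x$ if and only if $E_n(x)\le1$, we obtain (\ref{unif}).

If $\ve\to0$, then (\ref{local}) gives $E_n(1+y\ve)-1=W_{n,0}-\alpha y\ve+o_e(\ve)$ for each real $y$. Fix $M,\eta>0$. Outside a negligible event, the error is less than $\alpha\eta\ve$ for all $y\in\eta\mathbb Z$ with $|y|\le\gamma M+2\eta$. For such $y$ we then have $U_n\le1+y\ve$ if $y\ge\gamma W_{n,0}/\ve+\eta$, and $U_n>1+y\ve$ if $y\le\gamma W_{n,0}/\ve-\eta$. Thus $|U_n-1-\gamma W_{n,0}|\le2\eta\ve$ whenever $|W_{n,0}|\le M\ve$. As $W_{n,0}=O_e(\ve)$, (\ref{Bahadur}) follows.
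\end{proof}

At some of the speeds we need, $R_n/k$ is not $O_e(\ve)$, so a local expansion of (\ref{LME}) is not enough. The next lemma reduces the system to a sign condition. It is a variant of Zhang's reduction to one monotone equation \cite{Zhang}.

\begin{lem}\label{Lem:Mono}
Let $Y\ge0$ satisfy $\E\log(1+Y)<\infty$ and $\pi_0:=\Prob(Y=0)<1/(1-r)$, and let the law of $Y$ given $Y>0$ be non-degenerate. For each $g>0$ there is a unique $b_Y(g)>0$ with $\E(1+b_Y(g)Y)^{r/g}=1/(1-r)$. The functions $b_Y$ and
\[
S_Y(g):=g-\E\log(1+b_Y(g)Y)
\]
are continuous, and $S_Y(g)/g$ is strictly increasing. If $Y$ takes finitely many values and $\pi_0$ is smaller than a positive constant depending only on $r$, then $S_Y(g)>0$ for large $g$.
\end{lem}

\begin{proof}
The expectation $\E(1+bY)^{r/g}$ is continuous and strictly increasing in $g$, and it decreases strictly from $1$ to $\pi_0$ in $b$. So $b_Y$ exists and is continuous and strictly increasing, and $S_Y$ is continuous.

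Let $g_1<g_2$, $b_i:=b_Y(g_i)$ and $\psi_i(y):=\log(1+b_iy)/g_i$. The function $x\mapsto\log(1+(b_2/b_1)(e^x-1))$ is strictly concave and vanishes at $0$. Hence $\psi_2/\psi_1$ is strictly decreasing on $(0,\infty)$. Since $\E e^{r\psi_1(Y)}=\E e^{r\psi_2(Y)}$, this ratio equals $1$ at some $y_0>0$. With $x_0:=\psi_1(y_0)$ we have $\psi_1<\psi_2<x_0$ on $(0,y_0)$ and $x_0<\psi_2<\psi_1$ on $(y_0,\infty)$. The function $\omega(x):=e^{rx}+|r|e^{rx_0}x$ decreases strictly up to $x_0$ and increases strictly afterwards. Thus $\omega(\psi_2(y))<\omega(\psi_1(y))$ for $y\notin\{0,y_0\}$, with equality at these two points. Taking expectations gives $\E\psi_2(Y)<\E\psi_1(Y)$, which is the asserted monotonicity.

Now let $Y$ take finitely many values and let $g\to\infty$. Then $b_Y(g)\to\infty$, so the ratios of the numbers $\log(1+b_Y(g)y)/g$, for the positive values $y$ of $Y$, tend to $1$. These numbers therefore converge to the solution $x$ of $\pi_0+(1-\pi_0)e^{rx}=1/(1-r)$, and $S_Y(g)/g\to1-(1-\pi_0)x$. As $\pi_0\to0$, this limit tends to $1-\log(1+|r|)/|r|>0$.
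\end{proof}

From now on $Y$ has the law $\Prob(Y>y)=(1+y)^{-\alpha}$, and we write $b:=b_Y$ and $S:=S_Y$. Then $b(\gamma)=1$ and $S(\gamma)=0$, so $S(g)$ has the sign of $g-\gamma$. Let $\hat b$ and $\hat S$ be the corresponding functions for the empirical law of $Y_0/u,\dots,Y_{k-1}/u$.

\begin{res}\label{Res:Score}
Outside a negligible event, $\hat b$ and $\hat S$ are defined, (\ref{LME}) has exactly one solution, and
\begin{equation}
\operatorname{sign}(\hat\gamma-g)=-\operatorname{sign}\hat S(g)\quad(g>0),\qquad\frac{\hat\sigma}{\sigma_n}=\frac{\hat\gamma}{\gamma\,\hat b(\hat\gamma)}. \label{sign}
\end{equation}
Locally uniformly in $g>0$,
\begin{equation}
\hat b(g)=b(g)+o_e(1),\qquad\hat S(g)=S(g)-R_n/k+o_e(1). \label{global}
\end{equation}
Let $\ve\to0$ and let $g_n=\gamma+o_e(1)$, possibly random. With $\varsigma:=BW_n$ and $e_n:=\ve+|g_n-\gamma|$,
\begin{align}
\hat b(g_n)-1&=\frac{1-r+\gamma}{\gamma(1-r)}(g_n-\gamma)-\frac{(1-r)(1-r+\gamma)}r\,\varsigma_2+o_e(e_n), \label{linb}\\
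\ell_1\hat S(g_n)&=g_n-\gamma-(L\varsigma)_1+o_e(e_n). \label{linS}
\end{align}
\end{res}

\begin{proof}
By (\ref{unif}), the proportion of zero excesses is $1-E_n(U_n)=o_e(1)$, and outside a negligible event there are two different positive excesses. So Lemma \ref{Lem:Mono} applies to the empirical law.

For $\vartheta=(g,b,U)$ put
\[
F(\vartheta,x):=\big(\log(1+b(x-U)_+),\ 1-(1+b(x-U)_+)^{r/g}\big)^T,
\]
and let
\begin{align*}
\Psi_n(\vartheta)&:=\frac1k\sum_{t=1}^nF(\vartheta,\xi_t)=\int_U^\infty\partial_xF(\vartheta,x)E_n(x)\,dx,\\
\Psi(\vartheta)&:=\int_U^\infty\partial_xF(\vartheta,x)x^{-\alpha}dx=U^{-\alpha}\big(\E\log(1+bUY),\ 1-\E(1+bUY)^{r/g}\big)^T.
\end{align*}
By the definitions of $\hat b$ and $\hat S$,
\begin{equation}
\Psi_n(g,\hat b(g),U_n)=(g-\hat S(g),\ \mu_2)^T. \label{eqs}
\end{equation}
At $\vartheta_0:=(\gamma,1,1)$ we have $F(\vartheta_0,\cdot)=(f_1,f_2)^T$. On compact subsets of $(0,\infty)^2\times[3/4,\infty)$,
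\[
\int_{3/4}^\infty|\partial_xF(\vartheta,x)-\partial_xF(\vartheta_0,x)|\,dx\le C|\vartheta-\vartheta_0|.
\]
To see this, note that the integrand is bounded between $U$ and $1$. For $x>U\vee1$, the components of $\partial_xF$ are $(x-U+1/b)^{-1}$ and $(|r|b/g)(1+b(x-U))^{r/g-1}$, and their gradients in $\vartheta$ are $O(x^{-1-c})$. It follows that, uniformly on such sets,
\begin{equation}
\Psi_n(\vartheta)=\Psi(\vartheta)+(W_{n,1},W_{n,2})^T+O(\zeta_n|\vartheta-\vartheta_0|). \label{Psi}
\end{equation}
The remainder does not depend on the size of $R_n$.

By Lemma \ref{Lem:Gauss} and (\ref{split}), $W_{n,2}=o_e(1)$ and $W_{n,1}=R_n/k+o_e(1)$. The second coordinates of $\Psi_n$ and $\Psi$ are strictly increasing in $b$. So (\ref{unif}), (\ref{eqs}) and (\ref{Psi}) give the first part of (\ref{global}), and the first coordinate then gives the second part.

In particular $\hat S(\gamma/2)<0$ outside a negligible event, since $R_n\ge0$. By Lemma \ref{Lem:Mono}, $\hat S$ has exactly one zero, and it is negative to the left and positive to the right of it. The system (\ref{LME}) says that $gu/\sigma=\hat b(g)$ and $\hat S(g)=0$. This proves uniqueness and (\ref{sign}).

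Finally let $\ve\to0$. Then $\vartheta_n:=(g_n,\hat b(g_n),U_n)=\vartheta_0+o_e(1)$. From $\E(1+Y)^x=1/(1-\gamma x)$ for $x\le0$ we compute
\[
\operatorname D\Psi(\vartheta_0)=\begin{pmatrix}0&\frac\gamma{1+\gamma}&-\frac1{1+\gamma}\\[1mm]\frac r{\gamma(1-r)^2}&\frac{-r}{(1-r)(1-r+\gamma)}&\frac r{\gamma(1-r+\gamma)}\end{pmatrix}.
\]
Insert this and (\ref{Bahadur}) into (\ref{eqs}) and (\ref{Psi}). Up to errors $o_e(\ve+|\vartheta_n-\vartheta_0|)$,
\begin{align*}
\hat S(g_n)&=g_n-\gamma-\frac\gamma{1+\gamma}(\hat b(g_n)-1)-\varsigma_1,\\
\varsigma_2&=\frac r{\gamma(1-r)^2}(g_n-\gamma)-\frac r{(1-r)(1-r+\gamma)}(\hat b(g_n)-1).
\end{align*}
Both $\varsigma_2$ and $U_n-1$ are $O_e(\ve)$. The second equation thus gives $|\vartheta_n-\vartheta_0|=O_e(e_n)$, and then (\ref{linb}). Substituting (\ref{linb}) into the first equation gives (\ref{linS}).
\end{proof}

This yields the counterpart of (\ref{CLT}) for moderate deviations.

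\begin{theo}\label{Theo:Biv}
Let Assumptions 1--5 hold, $\ve\to0$ and $a\to\infty$. Suppose that the limits (\ref{qh}) exist, with $q>0$ and $h(s)\to\infty$ as $s\to\infty$. Then $\Delta_n/\ve$ satisfies the LDP in $\mathbb R^2$ with speed $a$ and good rate function
\[
I(x)=\inf_{s\ge0}\Big\{\frac q2(x-s\ell)^TV^{-1}(x-s\ell)+h(s)\Big\}.
\]
\end{theo}

\begin{proof}
The pair $(\ve,a)$ is admissible and $h$ is a good rate function. Hence $R_n/k$ and $W_n$ are $O_e(\ve)$. By (\ref{sign}) and (\ref{global}), $\hat\gamma=\gamma+o_e(1)$. Take $g_n=\hat\gamma$ in (\ref{linS}) to get $\hat\gamma-\gamma=(L\varsigma)_1+o_e(\ve)$. By (\ref{sign}) and (\ref{linb}),
\[
\frac{\hat\sigma}{\sigma_n}-1=\frac{\hat\gamma-\gamma}\gamma-(\hat b(\hat\gamma)-1)+o_e(\ve)=(L\varsigma)_2+o_e(\ve).
\]
With (\ref{split}) this reads $\Delta_n=LB\tilde W_n+\ell R_n/k+o_e(\ve)$. The variables $\tilde W_n/\ve$ and $R_n/(k\ve)$ are independent and have good rate functions, so their rates add. The contraction principle and exponential equivalence (\cite{DZ}, Theorems 4.2.1 and 4.2.13) complete the proof.
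\end{proof}

For the shape estimator, no regularity of $H$ is needed. This is our main theorem.

\begin{theo}\label{Theo:Main}
Let Assumptions 1--5 hold, let $\ve\to0$ and $k\ve^2\to\infty$ with $\ve>0$, and put $v=V_{11}$. Then
\begin{align}
-\log\Prob(\hat\gamma-\gamma>\ve)&\sim\min_{0\le w\le1}\Big\{\frac{k\ve^2(1-w)^2}{2v}+H\Big(\frac{wk\ve}{\ell_1}\Big)\Big\}, \label{upper}\\
-\log\Prob(\hat\gamma-\gamma<-\ve)&\sim\frac{k\ve^2}{2v}. \label{lower}
\end{align}
\end{theo}

\begin{proof}
It suffices to show that every subsequence has a further one along which the assertion holds. We may therefore assume that the limits (\ref{qh}) exist for the speeds chosen below. For an admissible pair, put
\[
\tilde\Theta_n:=(LB\tilde W_n)_1/\ve,\qquad\Theta_n^*:=\ell_1R_n/(k\ve)\ge0.
\]
These variables are independent and satisfy LDPs with rate functions $\tilde I(x)=qx^2/(2v)$ and $I^*(w)=h(w/\ell_1)$. Apply (\ref{split}), (\ref{sign}) and (\ref{linS}) with $g_n=\gamma\pm\ve$. Outside a negligible event,
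\begin{equation}
\pm(\hat\gamma-\gamma)>\ve\quad\Longleftrightarrow\quad\pm(\tilde\Theta_n+\Theta_n^*)+o_e(1)>1. \label{event}
\end{equation}

For (\ref{lower}) take $a=k\ve^2$, so that $q=1$. The upper bound on the probability follows from $\Theta_n^*\ge0$. The lower bound follows from independence and $I^*(0)=0$.

For (\ref{upper}) put
\[
\mathcal M_n(y):=\min_{0\le w\le y}\Big\{\frac{k\ve^2(y-w)^2}{2v}+H\Big(\frac{wk\ve}{\ell_1}\Big)\Big\},\qquad a:=\mathcal M_n(1).
\]
Then $\min\{k\ve^2/(8v),H(k\ve/(2\ell_1))\}\le a\le k\ve^2/(2v)$, so $(\ve,a)$ is admissible. By (\ref{H}), $\mathcal M_n(y)\ge y^2a$ for $0\le y\le1$. Hence $\tilde I(y-w)+I^*(w)\ge y^2$ for $0\le w\le y\le1$.

Fix an integer $N\ge3$ and let $y=1-2/N$. The event $\{\tilde\Theta_n+\Theta_n^*>1-1/N\}$ is covered by $\{\Theta_n^*\ge y\}$ and the events
\[
\{\Theta_n^*\ge i/N,\ \tilde\Theta_n\ge y-i/N\},\qquad0\le i\le N-3.
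\]
Each of these has probability at most $\exp(-(y^2+o(1))a)$. Letting $N\to\infty$, we obtain from (\ref{event}) that $\limsup a^{-1}\log\Prob(\hat\gamma-\gamma>\ve)\le-1$.

Conversely, let $w_n$ attain $\mathcal M_n(1)$ and assume $w_n\to w$. Then $\tilde I(1-w)+I^*(w)\le1$. Here we use $\tilde I(0)=I^*(0)=0$, and (\ref{H}) if $w>0$. For $\eta>0$, the point $(1+\eta)(1-w,w)$ lies in the open set $\{(x,x^*):x+x^*>1+\eta/2\}$. By (\ref{H}), its total rate is at most $(1+\eta)^2$. Independence, the two LDP lower bounds and (\ref{event}) give $\liminf a^{-1}\log\Prob(\hat\gamma-\gamma>\ve)\ge-(1+\eta)^2$. Let $\eta\downarrow0$.
\end{proof}

For errors of fixed size, the bias condition can be dropped.

\begin{theo}\label{Theo:Fixed}
Let Assumptions 1--4 hold and let infinitely many $c_j$ be non-zero. For every $g>\gamma$,
\[
-\log\Prob(\hat\gamma>g)\sim H(kS(g))=o(k).
\]
For every $0<g<\gamma$ there is $c>0$ such that $\Prob(\hat\gamma<g)\le e^{-ck}$ for large $n$.
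\end{theo}

\begin{proof}
Take $\ve\equiv1$ and $a=H(k)=o(k)$, and pass to a subsequence on which this pair is admissible. By (\ref{H}), $h$ is finite, positive and continuous on $(0,\infty)$. By (\ref{sign}) and (\ref{global}), outside a negligible event $\hat\gamma>g$ is equivalent to $R_n/k+o_e(1)>S(g)$. Lemma \ref{Lem:Giant} gives $-a^{-1}\log\Prob(\hat\gamma>g)\to h(S(g))$, which is the first assertion.

If $g<\gamma$, then $S(g)<0\le R_n/k$. So $\{\hat\gamma<g\}$ is negligible for every admissible pair $(1,a)$. If $-\log\Prob(\hat\gamma<g)$ were $o(k)$ along a subsequence, the speed $a=\sqrt k\vee(-\log\Prob(\hat\gamma<g))$ would give a contradiction.
\end{proof}

We can now say how far the Gaussian approximation reaches. We consider sequences $z_n\to\infty$ with $z_n=o(\sqrt k)$ and the relation
\begin{equation}
\log\Prob\big(\sqrt k(\hat\gamma-\gamma)>z_n\big)\sim-\frac{z_n^2}{2v}. \label{gauss}
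\end{equation}
The filter is said to have \emph{decay rate} $\kappa\in(0,\infty)$ if
\begin{equation}
J(x)\sim x/\kappa\qquad(x\to\infty). \label{geo}
\end{equation}

\begin{cor}\label{Cor:Zone}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(i)] If $z_n=o(k^{1/6})$, then $\sqrt k\Delta_n/z_n$ satisfies the LDP with speed $z_n^2$ and rate function $\frac12x^TV^{-1}x$.
\item[(ii)] Assume (\ref{geo}) and put $K:=\big(2\kappa|r|/(\gamma(1+\gamma)(1-r))\big)^{1/2}$. Then (\ref{gauss}) holds if and only if
\[
\limsup z_n/k^{1/6}\le z_*:=\tfrac32(vK)^{2/3}.
\]
If $z_n/k^{1/6}\to\infty$, the left side of (\ref{gauss}) is asymptotic to $-Kk^{1/4}\sqrt{z_n}$. For $g>\gamma$,
\[
k^{-1/2}\log\Prob(\hat\gamma>g)\to-\alpha\sqrt{2\kappa S(g)}.
\]
\item[(iii)] Relation (\ref{gauss}) holds for all sequences under consideration if and only if only finitely many $c_j$ are non-zero.
\end{enumerate}
\end{cor}

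\begin{proof}
Put $\ve=z_n/\sqrt k$. In (i), take $a=z_n^2$. Then $q=1$, and $h=\infty$ on $(0,\infty)$ by (\ref{H}). Apply Theorem \ref{Theo:Biv}.

Under (\ref{geo}), $\Lambda(\tau)\sim\gamma^2\tau^2/(2\kappa)$. So for every $\eta>0$ there is a constant $C$ with $|H(y)-\alpha\sqrt{2\kappa y}|\le\eta\sqrt y+C$ for all $y\ge0$. The minimum in (\ref{upper}) tends to infinity, and it is therefore asymptotic to
\[
\frac{z_n^2}{2v}\min_{0\le w\le1}\big\{(1-w)^2+y_n\sqrt w\big\},\qquad y_n:=2vKk^{1/4}z_n^{-3/2}.
\]
The last minimum is continuous and non-decreasing in $y_n$, and it is asymptotic to $y_n$ as $y_n\to0$. It equals $1$ if and only if $y_n\ge\max_{0\le w\le1}\sqrt w(2-w)=\sqrt{32/27}$, that is, if and only if $z_n\le z_*k^{1/6}$. Together with Theorem \ref{Theo:Fixed} this proves (ii).

By (\ref{H}) and (\ref{upper}), relation (\ref{gauss}) holds if $H(k\ve)/(k\ve^2)\to\infty$ and fails if this ratio tends to $0$. For a finite filter $H(y)\ge cy$, and the first case always applies. For an infinite filter the second case applies to $\ve=(H(k)/k)^{1/3}$. This proves (iii).
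\end{proof}

The proofs also cover two other estimators. The first is Hill's estimator
\[
\hat\gamma_{\rm H}:=\frac1k\sum_{i=0}^{k-1}\log\frac{|X|_{n,n-i}}{|X|_{n,n-k}}.
\]
The second is the likelihood moment estimator computed from the capped data $|X_t|\wedge(e^{\log^2k}|X|_{n,n-k})$. We denote its error vector by $\check\Delta_n$.

\begin{cor}\label{Cor:Cap}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(i)] Theorems \ref{Theo:Main} and \ref{Theo:Fixed} hold for $\hat\gamma_{\rm H}$, with $v$, $\ell_1$ and $S(g)$ replaced by $Q(f_1-\gamma f_0)$, $1$ and $g-\gamma$.
\item[(ii)] We have $\Prob(\check\Delta_n=\Delta_n)\to1$. If $z_n\to\infty$ and $z_n=o(\sqrt k/\log^2k)$, then $\sqrt k\check\Delta_n/z_n$ satisfies the LDP with speed $z_n^2$ and rate function $\frac12x^TV^{-1}x$. For each $\eta>0$ there is $c>0$ such that $\Prob(|\check\Delta_n|>\eta)\le\exp(-ck/\log^2k)$ for large $n$.
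\end{enumerate}
\end{cor}

\begin{proof}
By (\ref{unif}),
\[
\hat\gamma_{\rm H}=\int_{U_n}^\infty E_n(x)\frac{dx}x=\gamma+W_{n,1}-(U_n-1)(1+o_e(1)).
\]
For every admissible pair, Result \ref{Res:Split} thus gives $\hat\gamma_{\rm H}-\gamma=\tilde W_{n,1}-\gamma\tilde W_{n,0}+R_n/k+o_e(\ve)$. This replaces Result \ref{Res:Score} in the proofs of the two theorems, and (i) follows.

Capping changes the sample with probability at most
\[
\Prob(U_n<\tfrac34)+n\Prob\big(\xi_1>\tfrac34e^{\log^2k}\big)\le o(1)+Cke^{-(\alpha/2)\log^2k}\to0.
\]
Let $(\ve,a)$ be admissible with $\lambda\log^2k\to0$. Outside a negligible event, $3/4\le U_n\le2$. There the cap changes no value at an undisturbed time, by (\ref{scales}), (\ref{quiet}) and (\ref{always}). At a disturbed time, $f_1$ of the capped $\xi_t$ is at most $C\log^2k$, and $D_n\log^2k=o_e(k\ve)$. The proof of Result \ref{Res:Split} therefore applies to the capped sample with $R_n$ replaced by $0$. So do the proofs of Result \ref{Res:Score} and Theorem \ref{Theo:Biv}.

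The choice $\ve=z_n/\sqrt k$, $a=z_n^2$ gives the LDP. For $\ve\equiv1$ and any admissible $a=o(k/\log^2k)$, (\ref{sign}) and (\ref{global}) give $\check\Delta_n=o_e(1)$. The last assertion follows by the argument that ends the proof of Theorem \ref{Theo:Fixed}.
\end{proof}

\section{Checking the decay condition and evaluating the bounds}

Condition (\ref{geo}) clearly holds if $|c_j|^{1/j}\to e^{-\kappa}$. ARMA coefficients, however, may oscillate and may vanish infinitely often. The condition holds for them all the same.

\begin{lem}\label{Lem:ARMA}
Every causal ARMA filter with infinitely many non-zero coefficients satisfies (\ref{geo}) for some $\kappa\in(0,\infty)$.
\end{lem}

\begin{proof}
For large $j$ we have $c_j=\sum_{\nu=1}^NP_\nu(j)z_\nu^j$ with polynomials $P_\nu$ and $0<|z_\nu|<1$. The closed subgroup of the $N$-torus generated by $\omega:=(z_\nu/|z_\nu|)_\nu$ has a finite number $d$ of components. Its identity component $\mathbb T$ is a torus, possibly a point. The powers of $\omega^d$ are dense in $\mathbb T$, and hence equidistributed by Weyl's theorem.

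Fix $0\le j_0<d$ and collect the terms of $c_{j_0+di}$ with equal $z_\nu^d$. Either $c_{j_0+di}=0$ for all large $i$, or the terms of largest modulus, and among these of largest degree, give
\[
c_{j_0+di}=i^le^{-\kappa(j_0)i}\big(P(\omega^{di})+o(1)\big).
\]
Here $l\ge0$, $\kappa(j_0)>0$, and $P$ is a trigonometric polynomial. It does not vanish identically on $\mathbb T$, because distinct geometric sequences are linearly independent. Its zero set in $\mathbb T$ thus has Haar measure zero. By equidistribution, the upper density of $\{i:|P(\omega^{di})|\le\eta\}$ tends to $0$ as $\eta\downarrow0$. Since $P$ is bounded,
\[
\#\{i:|c_{j_0+di}|>e^{-x}\}\sim x/\kappa(j_0).
\]
At least one residue $j_0$ is of the second kind. Summing over these residues gives (\ref{geo}) with $1/\kappa=\sum1/\kappa(j_0)$.
\end{proof}

The barrier at $k^{1/6}$ is already present in the model that Martig and H\"usler use to illustrate their theorem.

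\begin{ex}
Let $X_t=\phi X_{t-1}+Z_t$ with $0<\phi<1$ and $\Prob(Z_1>z)=z^{-\alpha}$ for $z\ge1$, where $\alpha>2$. The expansion of Barbe and McCormick \cite{BM}, as applied in Example 1 of \cite{MH2}, gives $\Prob(X_1>x)=\|c\|x^{-\alpha}(1+O(1/x))$. Hence $\beta_n=O((k/n)^\gamma)$, and Assumptions 1--5 hold whenever $k\to\infty$ and $k=O(n^{2/(2+\alpha)})$. Here $\kappa=\log(1/\phi)$ and $Q(f_0)=(1+\phi^\alpha)/(1-\phi^\alpha)$.

Take $r=-\gamma$. Inserting the entries of $\Gamma$ from \cite{MH2}, Result 1, gives $v=(1+\gamma)^2Q(f_0)$. Also $K=\sqrt{2\kappa}/(1+\gamma)$. For $z_n\to\infty$ with $z_n=o(\sqrt k)$, relation (\ref{gauss}) therefore holds if and only if
\[
\limsup\frac{z_n}{k^{1/6}}\le\frac32\left((1+\gamma)\,\frac{1+\phi^\alpha}{1-\phi^\alpha}\,\sqrt{2\log(1/\phi)}\right)^{2/3}.
\]
For Hill's estimator and every fixed $x>0$,
\[
\Prob(\hat\gamma_{\rm H}>\gamma+x)=\exp\Big(-(1+o(1))\,\alpha\sqrt{2xk\log(1/\phi)}\Big).
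\]
For $\phi=0$, $k\hat\gamma_{\rm H}/\gamma$ has a Gamma distribution, and the same probability decays exponentially in $k$. Thus an arbitrarily small autoregressive coefficient lowers the speed from $k$ to $\sqrt k$. \hfill$\triangle$
\end{ex}

\begin{ex}
Let $c_j=\exp(-j^\nu)$ with $\nu\ge1$, and let Assumptions 1--5 hold. Then $J(x)\sim x^{1/\nu}$, so $H(y)$ is of order $y^{\nu/(\nu+1)}$. Let $z_n\to\infty$ with $z_n=o(\sqrt k)$. By the criterion in the proof of Corollary \ref{Cor:Zone}(iii), relation (\ref{gauss}) holds if $z_n/k^{\nu/(2\nu+4)}\to0$ and fails if this ratio tends to infinity. Every exponent in $[1/6,1/2)$ thus marks the end of the Gaussian range for some filter satisfying (A.3). By Corollary \ref{Cor:Zone}(i), no smaller exponent does. \hfill$\triangle$
\end{ex}

\begin{thebibliography}{99}
\bibitem{BM} Barbe, Ph., McCormick, W.P.: Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications. Mem. Amer. Math. Soc. 197 (2009)
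\bibitem{BBRZ} Bazhba, M., Blanchet, J., Rhee, C.-H., Zwart, B.: Sample-path large deviations for unbounded additive functionals of the reflected random walk. Math. Oper. Res. 50 (2025)
\bibitem{BT} Boucheron, S., Thomas, M.: Tail index estimation, concentration and adaptivity. Electron. J. Stat. 9, 2751--2792 (2015)
\bibitem{BKLP} Brosset, F., Klein, T., Lagnoux, A., Petit, P.: Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164
\bibitem{Cheng} Cheng, S.: Large deviation theorem for Hill's estimator. Acta Math. Sinica (N.S.) 8, 243--254 (1992)
\bibitem{Datta} Datta, S., McCormick, W.P.: Inference for the tail parameters of a linear process with heavy tail innovations. Ann. Inst. Statist. Math. 50, 337--359 (1998)
\bibitem{dHF} de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer, New York (2006)
\bibitem{DZ} Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer, New York (1998)
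\bibitem{Drees} Drees, H.: Extreme quantile estimation for dependent data, with applications to finance. Bernoulli 9, 617--657 (2003)
\bibitem{GPZ} G\"osgens, M., van Parys, B.P.G., Zwart, B.: Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127
\bibitem{MH1} Martig, L., H\"usler, J.: On consistency of the likelihood moment estimators for a linear process with regularly varying innovations. arXiv:1507.03429
\bibitem{MH2} Martig, L., H\"usler, J.: Asymptotic normality of the likelihood moment estimators for a stationary linear process with heavy-tailed innovations. arXiv:1605.07854
\bibitem{MPR} Merlev\`ede, F., Peligrad, M., Rio, E.: A Bernstein type inequality and moderate deviations for weakly dependent sequences. Probab. Theory Related Fields 151, 435--474 (2011)
\bibitem{Meyn} Meyn, S.P.: Large deviation asymptotics and control variates for simulating large functions. Ann. Appl. Probab. 16, 310--339 (2006)
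\bibitem{Nagaev} Nagaev, A.V.: Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. Theory Probab. Appl. 14, 51--64 and 193--208 (1969)
\bibitem{RS} Resnick, S., St\u aric\u a, C.: Asymptotic behavior of Hill's estimator for autoregressive data. Comm. Statist. Stochastic Models 13, 703--721 (1997)
\bibitem{SOS} Scheffel, I., Oesting, M., Stupfler, G.: Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789
\bibitem{Zhang} Zhang, J.: Likelihood moment estimation for the generalized Pareto distribution. Aust. N. Z. J. Stat. 49, 69--77 (2007)
\end{thebibliography}

\end{document}
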